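\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[A short proof of a reverse isoperimetric inequality]{A short proof of the reverse isoperimetric inequality for planar $(\alpha,\beta)$-convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Croce, Fattah and Pisante determined the planar convex body of least area when the perimeter is prescribed and the radius of curvature lies between two constants $0\le\alpha<\beta$. We give a direct proof of their theorem. The boundary is cut into two arcs of equal length with parallel end tangents, and the contribution of each arc to the area is estimated by the concavity of the sine on $[0,\pi]$. The same computation gives the equality case. For $\alpha=0$ this is a proof of the inequality of Borisenko and Drach.
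\end{abstract}

\maketitle

\section{Introduction}

By the isoperimetric inequality, no planar convex body has larger area than the disk with the same perimeter. A bound in the opposite direction becomes possible once the curvature is constrained. A.~Borisenko and K.~Drach showed in \cite{BD} that if the radius of curvature of a convex body $K$ is at most $\beta$, then its area $A(K)$ and its perimeter $P(K)$ satisfy
\begin{equation}\label{eq:BD}
A(K)\ge \frac{\beta}{2}P(K)-\beta^2\sin\left(\frac{P(K)}{2\beta}\right),
\end{equation}
with equality only for the intersection of two disks of radius $\beta$. G.~Croce, Z.~Fattah and G.~Pisante \cite{CFP} imposed in addition a lower bound $\alpha$ on the radius of curvature. They proved that the minimizer is then the $(\alpha,\beta)$-egg, which is bounded by four circular arcs of radii $\beta,\alpha,\beta,\alpha$ (Theorem \ref{thm:main} below).

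Both papers apply the Pontryagin Maximum Principle to a minimizer and then compare the shapes that it allows. Another proof of \eqref{eq:BD} is due to F.~Fodor, \'A.~Kurusa and V.~V\'igh \cite{FKV}. A third, by K.~Drach and K.~Tatarko \cite[Appendix A]{DT1}, approximates $K$ by intersections of finitely many disks and follows their inner parallel bodies. The same authors have recently solved the problem in every dimension \cite{DT2}, using a reverse inradius inequality, a comparison of radial functions and approximation by ball polytopes.

In this paper we prove the theorem of \cite{CFP}, with its equality case, by integrating one pointwise inequality. The argument applies to the given body itself, so it needs no existence theorem, optimality conditions, deformation or approximation. The theorem could also be deduced from the result of \cite{BD} by Steiner's formula, but that result contains the whole difficulty and we do not use it.

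The idea is as follows. Two points with parallel supporting lines cut $\partial K$ into arcs of equal length. Each arc contributes to the area a double integral of the sine of the angle between two normals. The curvature constraint confines this angle to a subinterval of $[0,\pi]$, on which the sine lies above its chord. After the sine is replaced by the chord, the integral depends only on the perimeter.

The cut is a classical device. Halving the perimeter goes back to Steiner, and M.~Gage \cite{Gage} used a chord with parallel end tangents that halves the area. The earlier argument closest in spirit to ours is that of Borisenko and Drach on the sphere \cite{BD2}, who first treat centrally symmetric polygons with circular sides and decrease their area by Steiner's four-bar linkage. The step that we have not found in the literature is the estimate by the chord, with the cancellation that follows it, in the proof of Lemma \ref{lem:key}. For reverse isoperimetric problems in other classes of sets see \cite{Ball,CDT,HT}.

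\section{Preliminaries}

\subsection{Support functions and $(\alpha,\beta)$-convexity}

This subsection translates the definition used in \cite{CFP} into bounds on the radius of curvature. A convex body is a compact convex subset of $\R^2$ with interior points, and $B_R$ is the closed disk of radius $R$ about the origin. A convex body $L$ is \emph{locally embeddable} in a convex body $K$ if to every $x\in\partial K$ there correspond $y\in L$ and a neighbourhood $U$ of $y$ with $(L\cap U)+x-y\subset K$.

\begin{defn}
Let $0\le\alpha<\beta<\infty$. A convex body $K$ is \emph{$(\alpha,\beta)$-convex} if it is locally embeddable in $B_\beta$ and, when $\alpha>0$, the disk $B_\alpha$ is locally embeddable in $K$.
\end{defn}

The support function of a non-empty compact convex set $K$ is the $2\pi$-periodic function
\[
p_K(t)=\max_{x\in K}\,(x_1\cos t+x_2\sin t).
\]
It determines $K$ and is additive under Minkowski sums. The distribution $\rho_K=p_K+p_K''$ is a non-negative measure, the length measure of $K$. When it is a function, it is the radius of curvature, and
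\begin{equation}\label{eq:PA}
P(K)=\int_{-\pi}^{\pi}\rho_K\,dt,\qquad A(K)=\frac12\int_{-\pi}^{\pi}p_K\,\rho_K\,dt.
\end{equation}
A rotation of $K$ shifts the variable $t$. Translations add to $p_K$ all linear combinations of $\cos t$ and $\sin t$, so $\rho_K$ determines $K$ up to a translation. These standard facts are in \cite{Sch}, as is the following form of Blaschke's rolling theorem \cite[Theorem 3.2.3]{Sch}: \emph{if a strictly convex body $L$ is locally embeddable in a convex body $K$, then $K=L+M$ for some compact convex set $M$.}

\begin{proposition}\label{prop:rho}
If $K$ is $(\alpha,\beta)$-convex, then $p_K\in C^{1,1}$ and $\alpha\le\rho_K\le\beta$ a.e.
\end{proposition}

\begin{proof}
For a unit vector $v$, the point $y\in K$ that corresponds to $\beta v\in\partial B_\beta$ is a strict local maximizer of $\langle\cdot,v\rangle$ on $K$, hence its only maximizer. Thus $K$ is strictly convex. The rolling theorem gives $B_\beta=K+M$ and $K=B_\alpha+M'$, where $M'=K$ if $\alpha=0$. Therefore $\beta-\rho_K=\rho_M\ge0$ and $\rho_K-\alpha=\rho_{M'}\ge0$. In particular $p_K''$ is bounded.
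\end{proof}

\subsection{The extremal bodies}

Equality will be attained by the following family.

\begin{example}[$(\alpha,\beta)$-eggs]\label{ex:egg}
Let $0<\ell<\pi$. Intersect the two disks of radius $\beta-\alpha$ centred at $\big(\pm(\beta-\alpha)\cos\frac{\ell}{2},\,0\big)$, and take the Minkowski sum of this set with $B_\alpha$. Any congruent copy of the result is called an \emph{$(\alpha,\beta)$-egg}. Its boundary consists of two arcs of radius $\beta$ and angle $\ell$, separated by two arcs of radius $\alpha$ and angle $\pi-\ell$, which are corners if $\alpha=0$. Equivalently, for some interval $I$ of length $\ell$,
\[
\rho_K=\beta\ \text{ a.e. on } I+\pi\Z,\qquad \rho_K=\alpha\ \text{ a.e. elsewhere}.
\]
The perimeter is $2\pi\alpha+2(\beta-\alpha)\ell$, so it determines the egg up to a rigid motion.
\end{example}

\section{Main result}

\begin{theorem}[Croce, Fattah and Pisante \cite{CFP}]\label{thm:main}
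Let $0\le\alpha<\beta<\infty$, and let $K$ be an $(\alpha,\beta)$-convex body with $2\pi\alpha<P(K)<2\pi\beta$. Then
\begin{equation}\label{eq:main}
A(K)\ge\frac12(\beta+\alpha)\big(P(K)-2\pi\alpha\big)+\pi\alpha^2-(\beta-\alpha)^2\sin\left(\frac{P(K)-2\pi\alpha}{2(\beta-\alpha)}\right),
\end{equation}
with equality if and only if $K$ is an $(\alpha,\beta)$-egg.
\end{theorem}

Fix such a body $K$ and set
\[
\delta=\beta-\alpha,\qquad r=\frac{\rho_K-\alpha}{\delta},\qquad
\ell=\frac12\int_{-\pi}^{\pi}r\,dt=\frac{P(K)-2\pi\alpha}{2\delta}\in(0,\pi).
\]
By Proposition \ref{prop:rho} we have $0\le r\le1$, and \eqref{eq:main} reads
\begin{equation}\label{eq:goal}
A(K)\ge\pi\alpha^2+2\alpha\delta\ell+\delta^2(\ell-\sin\ell).
\end{equation}
The proof rests on two lemmata about the quadratic form
\[
Q(u)=\iint_{0\le s<t\le\pi}\sin(t-s)\,u(s)\,u(t)\,ds\,dt.
\]
The first one cuts the boundary in half.

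\begin{lemma}\label{lem:cut}
After a rotation of $K$, the functions $r_+(t)=r(t)$ and $r_-(t)=r(t-\pi)$ both have integral $\ell$ over $[0,\pi]$, and
\begin{equation}\label{eq:area}
A(K)=\pi\alpha^2+2\alpha\delta\ell+\delta^2\,\frac{Q(r_+)+Q(r_-)}{2}.
\end{equation}
\end{lemma}

\begin{proof}
The values of the continuous function $a\mapsto\int_a^{a+\pi}r\,dt$ at $0$ and at $\pi$ add up to $2\ell$. So it takes the value $\ell$, and after a rotation it does so at $a=0$.

The periodic function $h=(p_K-\alpha)/\delta$ satisfies $h+h''=r$, so $\int_{-\pi}^{\pi}h\,dt=2\ell$. By \eqref{eq:PA},
\[
A(K)=\frac12\int_{-\pi}^{\pi}(\alpha+\delta h)(\alpha+\delta r)\,dt
=\pi\alpha^2+2\alpha\delta\ell+\frac{\delta^2}{2}\int_{-\pi}^{\pi}hr\,dt.
\]
Translate $K$ so that $h(0)=h'(0)=0$. Then
\[
h(t)=\int_0^t\sin(t-s)\,r(s)\,ds=\int_t^0\sin(s-t)\,r(s)\,ds.
\]
The first expression gives $\int_0^\pi hr\,dt=Q(r_+)$, and the second gives $\int_{-\pi}^0hr\,dt=Q(r_-)$.
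\end{proof}

The second lemma estimates each half.

\begin{lemma}\label{lem:key}
Let $u:[0,\pi]\to[0,1]$ be measurable, with integral $\ell\in(0,\pi)$. Then
\[
Q(u)\ge\ell-\sin\ell,
\]
with equality if and only if $u$ or $1-u$ is a.e. the indicator function of an interval.
\end{lemma}

\begin{proof}
The Lipschitz functions
\[
S(t)=\int_0^tu,\qquad \varphi(t)=\frac{1}{\pi-\ell}\int_0^t(1-u)
\]
are non-decreasing, with ranges $[0,\ell]$ and $[0,1]$. For $s<t$ put
\[
x=S(t)-S(s)\in[0,\ell],\qquad \theta=\varphi(t)-\varphi(s)\in[0,1].
\]
Then $t-s=(1-\theta)x+\theta(x+\pi-\ell)$ is a convex combination of two distinct points of $[0,\pi]$. The sine is strictly concave on this interval, so
\begin{equation}\label{eq:chord}
\sin(t-s)\ge(1-\theta)\sin x+\theta\sin(\ell-x)=\sin x+\theta\,G'(x),
\end{equation}
with equality exactly when $\theta\in\{0,1\}$. Here $G(x)=\cos x+\cos(\ell-x)-1-\cos\ell$, so that $G(0)=0$ and $G(\ell-x)=G(x)$.

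Multiply \eqref{eq:chord} by $u(s)u(t)=S'(s)S'(t)$ and integrate over $s<t$. The first term on the right gives
\[
\iint_{s<t}\sin x\;S'(s)S'(t)\,ds\,dt=\int_0^\pi(1-\cos S)\,S'\,dt=\ell-\sin\ell.
\]
In the second, integrate the part containing $\varphi(t)$ first in $s$, and the part containing $\varphi(s)$ first in $t$:
\[
\iint_{s<t}\big(\varphi(t)-\varphi(s)\big)G'(x)\,S'(s)S'(t)\,ds\,dt
=\int_0^\pi\varphi\,\big[G(S)-G(\ell-S)\big]\,S'\,dt=0.
\]
This proves the inequality.

Let $\Sigma$ be the support of the measure $u\,dt$. Both sides of \eqref{eq:chord} are continuous in $(s,t)$. Hence $Q(u)=\ell-\sin\ell$ if and only if $\theta\in\{0,1\}$ for all $s<t$ in $\Sigma$, that is, if and only if $\varphi(\Sigma)$ is a single point or $\{0,1\}$. This is the case when $u$ or $1-u$ is the indicator function of an interval. Conversely, if it is the case, then $E=\varphi^{-1}(\varphi(\Sigma))$ is an interval or the complement of an interval, since $\varphi$ is monotone. Moreover $u=1$ a.e. on $E$ because $\varphi'=0$ a.e. there, and $u=0$ a.e. outside $E$ because $\Sigma\subset E$.
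\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:goal} follows from \eqref{eq:area} and Lemma \ref{lem:key}. If $K$ is an egg, in any position, then $r_+=r_-$ is the indicator function of an interval or of its complement in $[0,\pi]$, so equality holds.

Conversely, suppose that equality holds. By Lemma \ref{lem:key}, $r_+$ is a.e. the indicator function of an interval $[a,b]\subset[0,\pi]$ or of its complement. We show that $r_-=r_+$ by the usual sign argument for Markov's moment problem (cf.\ \cite{KN}). Choose the sign in
\[
q(t)=\pm\left[\cos\left(t-\frac{a+b}{2}\right)-\cos\frac{b-a}{2}\right]
\]
so that, a.e. in $[0,\pi]$, $q>0$ where $r_+=1$ and $q<0$ where $r_+=0$. Since $0\le r_-\le1$, we have $(r_+-r_-)\,q\ge0$ a.e. On the other hand, $r=h+h''$ is orthogonal to $\cos t$ and $\sin t$ on $[-\pi,\pi]$, which means that $r_+-r_-$ is orthogonal to them on $[0,\pi]$. By Lemma \ref{lem:cut} it is orthogonal to the constants too. Thus $\int_0^\pi(r_+-r_-)\,q\,dt=0$, and so $r_-=r_+$ a.e.

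It follows that $r$ is a.e. the indicator function of $I+\pi\Z$, where $I=[a,b]$ or $I=[b,a+\pi]$. By Example \ref{ex:egg}, $K$ is an $(\alpha,\beta)$-egg.
\end{proof}

\begin{remark}
For $\alpha=0$ and $\beta=1$ the quantities in Lemma \ref{lem:key} have a simple meaning. Half of $\partial K$ has length $\ell$ and turns through $\pi$, which is $\pi-\ell$ more than an arc of the unit circle of the same length. The function $S$ is the arc length, and $\varphi$ is the fraction of this excess turning spent so far. Inequality \eqref{eq:chord} says that the area is least when all the excess is spent at one corner. The symmetry of $G$ says that the position of that corner does not matter.
\end{remark}

\end{document}
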